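# Infection Sources Identification with a Deadline: An exp(Θ(n^{2/3})) Approximation Threshold for Independent Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the nodes infected by time $\tau$ in an $n$-node network, how well can an efficient algorithm choose sources whose cascade matches them? Nguyen, Ghosh, Mayo and Dinh measure the match by the expected symmetric difference. They give hardness $2^{\log^{1-\epsilon}n}$ and state a polynomial-time $O(\Delta)$-approximation, where $\Delta\le n$.

We study this problem when all edges have the same fixed rational infection probability $\beta\in(0,1)$ and the deadline is part of the input. Under the Independent Cascade model on directed graphs, one breadth-first search achieves ratio $\exp(O(n^{2/3}))$, and ratio $\exp(cn^{2/3})$ is NP-hard for some $c>0$. On undirected graphs both statements hold with exponent $1/2$.

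Under the Susceptible-Infected model the same search achieves $\exp(O(n^{2/3}))$. The exponent $2/3$ can be lowered in randomized polynomial time if and only if two-terminal unreliability in acyclic networks has a fully polynomial randomized approximation scheme, which would give one for #BIS. Our lower bounds come from instances with very small optimum. We also give a counterexample to the stated running time, and recover ratio $O(\Delta)$ in time $\exp(O(n^{2/3}))$.

## 1. Introduction

An outbreak or a rumor is often noticed only after it has spread. The investigator then has a network, a set $V_I$ of infected nodes and an elapsed time $\tau$, and wants to know where the cascade began.

Nguyen et al. [14] formalize this task as Infection Sources Identification (ISI). The goal is a set $S\subseteq V_I$, of any size, that minimizes the expected number of nodes on which the cascade from $S$ disagrees with $V_I$. Their algorithm SISI is stated to have ratio $2\Delta/(1-\epsilon)^2$ and polynomial running time, where $\Delta$ is the largest number of nodes of $V_I$ that can infect one node. Their lower bound is $2^{\log^{1-\epsilon}n}$, assuming that NP has no quasi-polynomial-time algorithms. It uses deterministic cascades, and we know of no stronger bound for ISI.

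In this paper, we show that random cascades with a deadline are much harder. Table 1 gives the results. FPRAS stands for fully polynomial randomized approximation scheme, and #BIS is the problem of counting independent sets in bipartite graphs.

**Table 1: Polynomial-time approximability of ISI for fixed rational $\beta\in(0,1)$.**

| Model | Graphs | Achieved | Not achievable | Unless |
|---|---|---|---|---|
| Independent Cascade (IC) | directed | $\exp(O(n^{2/3}))$ | $\exp(cn^{2/3})$ | P = NP |
| IC | undirected | $\exp(O(n^{1/2}))$ | $\exp(cn^{1/2})$ | P = NP |
| Susceptible-Infected (SI) | either | $\exp(O(n^{2/3}))$ | $\exp(n^{2/3-\epsilon})$ | #BIS has an FPRAS |

A reduction with such a large gap faces three obstacles:

- *Every node is charged.* Each auxiliary node must end in the right state with probability exponentially close to 1.
- *There are no weights.* All edges have the same probability, so small costs must come from the topology.
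- *There is no budget.* Any number of infected nodes may be declared sources.

We overcome them with a *clock*, a subgraph that delivers the infection at a prescribed step. The clock also explains the exponent. If a source infects a wrong node with positive probability at most $e^{-N}$, then $\tau=\Omega(N)$. A cascade keeps time with error $e^{-N}$ only if it makes $\Omega(N)$ attempts per step, which consumes about $\sqrt N$ nodes per step. Thus $n=\Omega(N^{3/2})$, and our construction attains this bound.

Our contributions, all for fixed rational $\beta\in(0,1)$, are as follows.

- We bound the ratio of a breadth-first search in terms of $n$ and $\tau$ (Theorem 1).
- We show that SISI takes exponential time on a star, and obtain ratio $(1+\epsilon)(\Delta+1)$ in randomized time $\exp(O(n^{2/3}))$ for fixed $\epsilon$ (Theorem 2).
- Under IC, we prove NP-hardness that matches Theorem 1 up to the constant in the exponent, at every deadline $\tau=\lceil n^a\rceil$ with rational $0<a<1$ (Theorem 3).
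- Under SI, we prove that lowering the exponent, achieving ratio $O(\Delta)$, and approximating unreliability in acyclic networks are equivalent tasks for randomized polynomial time (Theorem 4).

**Related works.** Lappas et al. [11] introduced the objective with a bound on the number of sources. They claimed that deciding whether the optimum is zero is NP-hard, which would exclude every ratio. Bulteau et al. [4] showed that this case is polynomial, and proved exact NP-hardness for an unlimited budget. Deterministic ISI is a case of Positive-Negative Partial Set Cover [13], and the lower bound of [14] comes from the related Red-Blue Set Cover problem [5].

A second line of work concerns network reliability. Feng and Guo [8] gave an FPRAS for two-terminal reliability in acyclic graphs and showed that the complementary probability is #BIS-hard. Feng, Fu and Guo [7] treat general graphs, and leave open whether approximating unreliability is NP-hard. No FPRAS is known for #BIS [6], although Liu and Yin [12] recently gave a subexponential algorithm. These results concern estimating a probability rather than choosing sources.

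Several of our tools are adapted from earlier work. Lemma 2 uses the randomized covering rule of Pitt [15] and Koufogiannakis and Young [10]. Lemma 6 is a probabilistic counterpart of the hardness of cutting all paths of length at most four [2], and encodes Max-Cut by two-phase gadgets in the spirit of [17]. Lemma 7 follows [8, 16]. The main new ingredients are the timing bound in Lemma 1 and the construction that matches it in Lemma 4.

**Organization.** Section 2 defines the problem. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 discusses their scope.

## 2. Models and Problem Definition

The network is a simple directed graph $G=(V,E)$ with $n$ nodes. It is *undirected* if every arc comes with its reverse. To *join* two node sets is to add all arcs between them in both directions. We fix a rational $\beta\in(0,1)$, and all constants may depend on it.

**Table 2: Table of Notations.**

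| Notation | Description |
|---|---|
| $\beta,\ q$ | Infection probability, and $q=1-\beta$ |
| $V_I,\ \bar V_I$ | Observed infected and uninfected nodes |
| $T_S(v)$ | Infection time of $v$ from the source set $S$ |
| $D(S),\ OPT$ | Expected symmetric difference and its minimum |
| $\Delta$ | Maximum over $v$ of the number of $u\in V_I$ with $\mathrm{dist}(u,v)\le\tau$ |
| $S_0$ | The safe set |

### 2.1 Infection Models

The sources are infected at time 0, and infected nodes stay infected. Infection attempts succeed independently with probability $\beta$.

**SI model.** In every step, each infected node makes an attempt on each uninfected out-neighbor.

**IC model [9].** A node makes these attempts only in the step after it becomes infected.

Equivalently, the arcs have independent *delays*, and $T_S(v)$ is the least total delay of a path from $S$ to $v$. Under SI a delay is geometric on $\{1,2,\dots\}$ with parameter $\beta$. Under IC it is 1 with probability $\beta$ and infinite otherwise. An arc is *fast* if its delay is 1. This has probability $\beta$ in both models.

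### 2.2 Problem Formulation

**Definition 1 (ISI [14]).** Given $G$, a nonempty $V_I\subseteq V$ and an integer $\tau\ge1$, find $S\subseteq V_I$ minimizing $D(S)=B(S)+R(S)$, where
$$B(S)=\sum_{v\in V_I}\Pr[T_S(v)>\tau],\qquad R(S)=\sum_{v\in\bar V_I}\Pr[T_S(v)\le\tau].$$

A $\rho$-approximation returns a set with $D(S)\le\rho\cdot OPT$. It need not report the cost. A randomized algorithm must succeed with probability at least $2/3$.

Our bounds are expressed through
$$h=\begin{cases}\min\{\tau,\ 1+n/\tau\}&\text{for IC on undirected graphs},\\ \min\{\tau,\ 1+(n/\tau)^2\}&\text{otherwise}.\end{cases}$$
Thus $h\le1+\sqrt n$ in the first case and $h\le1+n^{2/3}$ in the second.

## 3. The Safe-Set Algorithm

Call $v\in V_I$ *safe* if no node of $\bar V_I$ can be reached from $v$ by at most $\tau$ arcs. The algorithm returns the set $S_0$ of all safe nodes. One reverse breadth-first search from $\bar V_I$ finds it.

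**Outline.** Subsection 3.1 bounds from below the cost of any set that contains an unsafe node. Subsection 3.2 uses this bound to control the running time of sampling.

### 3.1 Approximation Guarantee

**Lemma 1.** *Suppose that some arc leads from $V_I$ to $\bar V_I$. Under both models, every $S\subseteq V_I$ has $D(S)\ge\exp(-O(1+(n/\tau)^2))$. Under IC on undirected graphs, $D(S)\ge\exp(-O(1+n/\tau))$.*

*Proof.* Let $(u,r)$ be such an arc, and let $I_i$ be the set infected by time $i$. We may assume $D(S)<\beta/4$. The time $T_S(u)$ is independent of the delay of $(u,r)$, so $D(S)\ge\beta\Pr[u\in I_{\tau-1}]$. Hence
$$\Pr[u\in I_{\tau-1}]<1/4.\tag{1}$$

Put $F_0=S$ and $F_i=I_i\setminus I_{i-1}$. Let $W_i$ consist of the nodes outside $I_i$ that have an in-neighbor in $F_i$. Each of them enters $F_{i+1}$ with conditional probability at least $\beta$. Therefore
$$\sum_i|F_i|\le n,\qquad\sum_i\mathbb E|W_i|\le n/\beta.\tag{2}$$

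*Some step has few attempts.* Let $m_i$ be the number of attempts in step $i+1$. Under IC, $m_i\le|F_i||W_i|$. Under SI,
$$m_i\le\sum_{s\le i}|F_s|\,|W_s\setminus I_i|,$$
and, given the history up to time $s$, the mean of $|W_s\setminus I_i|$ is at most $q^{i-s}|W_s|$. The square root is subadditive and concave, so in both models
$$\mathbb E\sqrt{m_i}\le\sum_{s\le i}q^{(i-s)/2}\,\mathbb E\sqrt{|F_s||W_s|}.$$
Using $\sqrt{xy}\le(x+y)/2$ and Eq. (2), we get $\sum_i\mathbb E\sqrt{m_i}\le C_0n$, where $C_0=1/(\beta(1-\sqrt q))$.

Let $m=(4C_0n/\tau)^2$, and let $\sigma$ be the first $i\ge0$ with $m_i\le m$. Markov's inequality gives $\Pr[\sigma\ge\tau]\le1/4$. By Eq. (1), the event
$$\mathcal A=\{\sigma\le\tau-1,\ u\notin I_{\tau-1}\}$$
has probability at least $1/2$.

*That step may fail entirely.* Given the history up to time $\sigma$, all attempts in step $\sigma+1$ fail with probability at least $q^m$. Under IC the cascade then ends, so $\Pr[u\notin I_\tau]\ge q^m\Pr[\mathcal A]$.

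Under SI the cascade resumes from the same state one step later. Let $f(I,s)$ be the probability that a cascade started from $I$ misses $u$ for $s$ steps. The Markov property gives
$$\Pr[u\notin I_\tau]\ge q^m\,\mathbb E\big[\mathbf 1_{\sigma\le\tau-1}\,f(I_\sigma,\tau-1-\sigma)\big]=q^m\Pr[\mathcal A].$$
In both models $D(S)\ge q^m/2$, which proves the first claim.

*Undirected IC.* We have $\Pr[I_\tau\ne V_I]\le D(S)<1/4$. With Eq. (1), this shows that with probability at least $1/2$ both $I_\tau=V_I$ and $u\in F_\tau$. On this event $F_1,\dots,F_\tau$ are nonempty subsets of $V_I\setminus S$.

Let $d$ be the least degree of a node in $V_I\setminus S$. Let $e(v)$ count the attempts on $v$ made in steps in which all attempts on $v$ fail. It is at most the number of failures before the first success, so $\mathbb E\,e(v)\le1/\beta$.

A neighbor of $v\in F_i$ either lies in $F_{i-1}\cup F_i\cup W_i$, or was infected before time $i-1$ and is counted by $e(v)$. On the event above, therefore,
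$$d\le|F_{i-1}|+|F_i|+|W_i|+\sum_{v\in F_i}e(v)\qquad(1\le i\le\tau).$$
Summing over $i$ and taking expectations gives $d\tau/2\le4n/\beta$. A non-source of degree $d$ stays uninfected with probability at least $q^d$. Hence $D(S)\ge q^{8n/(\beta\tau)}$. ∎

**Theorem 1.** *There is a constant $C$ such that, under SI or IC, either $S_0$ is optimal or $OPT\ge e^{-Ch}$. Consequently $D(S_0)\le ne^{Ch}\cdot OPT$.*

*Proof.* On subsets of $S_0$ the term $R$ vanishes and $B$ is nonincreasing. So $S_0$ is the best of these sets.

Any other $S\subseteq V_I$ has a path of at most $\tau$ arcs to $\bar V_I$. Then $D(S)\ge\beta^\tau$, and Lemma 1 also applies. The larger of the two bounds is at least $e^{-Ch}$. Finally, $D(S_0)\le n$. ∎

### 3.2 Time Complexity of Sampling

A *reverse reachable sample* consists of a uniformly random node $v$ and the set $A$ of nodes of $V_I$ that reach $v$ within time $\tau$ under fresh delays. Thus $|A|\le\Delta$. The sample is an *error* for $S$ if $v\in V_I$ and $A\cap S=\emptyset$, or if $v\in\bar V_I$ and $A\cap S\neq\emptyset$. This has probability $D(S)/n$ [14, Lemma 2].

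**A counterexample.** The running time in [14, Theorem 4] rests on an inequality in the proof of Lemma 5 there. It says that the cost is at least $\beta/(1-\beta)$ times the number of arcs from $V_I$ to $\bar V_I$.

Take $\tau=1$ and a star in which exactly one leaf is uninfected. One arc leaves $V_I$, yet $D(S_0)=q^{n-2}$. SISI stops only after its candidate has made a prescribed positive number of errors. Until a sample is an error for $S_0$, the empirical optimum is zero, so an approximately optimal candidate makes no errors either. With probability at least $1/2$, SISI therefore draws at least $nq^{-(n-2)}/2$ samples.

To obtain a valid bound we use the following lemma. It needs only approximate function values, which will matter in Subsection 4.3.

**Lemma 2.** *On a ground set of at most $n$ elements, let $R$ be monotone and submodular with $R(\emptyset)=0$. Let $B(S)=\sum_Aw_A\mathbf 1[A\cap S=\emptyset]$, where $w_A\ge0$, $|A|\le\Delta$ and $1\le\Delta\le n$. Given an FPRAS for each of $B$ and $R$, one can minimize $B+R$ within $(1+\epsilon)(\Delta+1)$, with probability at least $9/10$, in time polynomial in the input size and $1/\epsilon$.*

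*Proof.* After taking medians, we may assume that all estimates are accurate. Let $\delta$ be a sufficiently small multiple of $\epsilon/n^2$.

Start with $S=\{v:R(\{v\})=0\}$, for which $R(S)=0$. While $B(S)>0$ and elements remain, compute positive numbers $g_v,c_v$ for all $v\notin S$ such that
$$0\le g_v-\big(B(S)-B(S+v)\big)\le\delta B(S),$$
$$0\le c_v-\big(R(S+v)-R(S)\big)\le\delta R(S+v).$$
These are differences of estimates plus a small margin. Add one element to $S$, choosing $v$ with probability $g_v/(c_vZ)$, where $Z=\sum_{v\notin S}g_v/c_v$.

Let $S^*$ be optimal. Let $S'$ be the first set in this chain with $B(S')\le(\Delta+1)B(S^*)$. The last set of the chain satisfies this condition, so $S'$ exists. Let $\Sigma$ be the sum of $c_v$ over the steps leading to $S'$ that add some $v\in S^*$.

Consider a step taken before $S'$ is reached. Since $|A|\le\Delta$, the expected increase of $R$ is at most
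$$\sum_{v\notin S}\frac{g_v}Z\le\frac{(\Delta+n\delta)B(S)}Z.$$
The expected increase of $\Sigma$ is
$$\sum_{v\in S^*\setminus S}\frac{g_v}Z\ge\frac{B(S)-B(S\cup S^*)}Z\ge\frac{\Delta}{\Delta+1}\cdot\frac{B(S)}Z.$$
Hence $\mathbb E R(S')\le(1+n\delta)(\Delta+1)\mathbb E\Sigma$. Submodularity gives $\Sigma\le R(S^*)+n\delta R(S')$. By the choice of $\delta$,
$$\mathbb E[B(S')+R(S')]\le(1+\epsilon/4)(\Delta+1)\big(B(S^*)+R(S^*)\big).$$
By Markov's inequality, $S'$ has ratio at most $(1+\epsilon/2)(\Delta+1)$ with probability $\Omega(\epsilon)$. Run $O(1/\epsilon)$ chains and return the visited set of least estimated cost. ∎

**Theorem 2.** *Under SI or IC, for $0<\epsilon<1$, ISI has a randomized $(1+\epsilon)(\Delta+1)$-approximation whose running time is $e^{O(h)}$ times a polynomial in the input size and $1/\epsilon$.*

*Proof.* Put $\lambda=e^{-Ch}$ and $\epsilon'=\epsilon/5$. Draw $O(n^2/(\epsilon^2\lambda))$ samples, and let $\hat D(S)$ be $n$ times the fraction that are errors for $S$. By Chernoff and union bounds, with probability at least $9/10$,
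$$|\hat D(S)-D(S)|\le\epsilon'\max\{D(S),\lambda\}\qquad\text{for all }S.$$
Return $S_0$ if $\hat D(S_0)\le(1+\epsilon')\lambda$. Otherwise apply Lemma 2 to $\hat D$ with accuracy $\epsilon'$.

If $OPT<\lambda$, then $S_0$ is optimal by Theorem 1, and it is returned. If $OPT\ge\lambda$, all estimates have relative error at most $\epsilon'$. Either output then has ratio at most $(\Delta+1)(1+\epsilon')^2/(1-\epsilon')\le(1+\epsilon)(\Delta+1)$. ∎

## 4. Hardness and Inapproximability

**Outline.** Subsection 4.1 turns an approximation algorithm for ISI into an estimator for the probability that a node escapes infection. Subsections 4.2 and 4.3 apply this to IC and SI.

### 4.1 The Clock Construction

**Definition 2 (Test).** A *test* consists of an undirected graph $H$, nodes $x,t$, and an integer $k\ge3$ with $\mathrm{dist}_H(x,t)\ge k-1$. Its *size* is $N=\max\{|V(H)|,k^2\}$. Its *value* $p$ is the probability that the cascade from $x$ in $H$ has not infected $t$ by time $k$.

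If every arc into $t$ has delay at least 3, then $t$ escapes. Hence $p\ge q^{2N}$.

Choose integers $w,\tau,j$ such that
$$w^2\ge N,\quad w\ge k+1,\quad\tau\ge w^2,\quad q^{w/8}\le\tfrac12,\quad\tau q^w\le\tfrac12,\quad1\le j\le\tau-2.\tag{3}$$
The construction has three versions: for undirected SI, directed IC and undirected IC. In the first two, a layer with index $i$ is *wide* if $i\ge\tau-w$ and *narrow* otherwise. In the third, all layers are wide. A wide layer has $w^2$ nodes and a narrow layer has $w$.

The graph $G_j$ has the following parts.

- **Clock.** Take layers $L_0,\dots,L_\tau$ and a single node $r$, and write $L_{\tau+1}=\{r\}$. Join consecutive layers.
- **Bypass.** Take layers $M_1,\dots,M_{\tau-1}$ and join consecutive ones. Join $M_i$ to $L_i$ for every $i$.
- **Fuse.** Take an undirected path $z_1,\dots,z_j$. Join $z_1$ to $M_1$, join $z_j$ to $L_{j+2}$, and join each $z_i$ to $L_i$.
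- **Test.** Take a copy of $H$, identify $x$ with one node of $L_{\tau-k}$, and join $t$ to $M_{\tau-1}$. For $v\in V(H)$ put
$$\phi(v)=\min\{\tau-k+\mathrm{dist}_H(x,v),\ \tau\}.$$
Join every $v\in V(H)\setminus\{x,t\}$ to the layer $L_{\min\{\phi(v)+1,\tau-1\}}$.
- **Extra arcs, for directed IC only.** Add all missing arcs from $L_{\tau-1}$ to the nodes outside $L_{\tau-1}\cup\{t,r\}$.

The deadline is $\tau$, and $r$ is the only uninfected node. The graph has at most $7\tau w$ nodes, or at most $7\tau w^2$ in the undirected IC version.

The instance offers one real choice. With sources $L_0$, the node $t$ is missed with probability about $p$. Adding $M_1$ repairs this through the bypass, but infects $r$ through the fuse with probability about $\beta^j$.

We first show that layers of width $w$ keep time with error $e^{-\Omega(w^2)}$ per step.

**Lemma 3.** *Let $q^{w/8}\le1/2$. Let $Y_0,\dots,Y_s$ be disjoint sets of at least $w$ nodes, with consecutive sets joined. Call a node of $Y_i$* punctual *if it ends a path of $i$ fast arcs through $Y_0,\dots,Y_i$. With probability at least $1-sq^{w^2/8}$, at least half of every $Y_i$ is punctual.*

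*Proof.* Suppose that $Y_{i-1}$ has at least $w/2$ punctual nodes. The $y$ nodes of $Y_i$ then fail to be punctual independently, each with probability at most $q^{w/2}$. More than half of them fail with probability at most $2^yq^{wy/4}\le q^{wy/8}\le q^{w^2/8}$. Sum over $i$. ∎

**Lemma 4.** *Assume Eq. (3), and put $\eta=|V(G_j)|(\tau+1)q^{w^2/8}$. In each version $S_0=L_0$, and the following hold.*

*(a) Every $S\subseteq S_0$ has $D(S)\ge p$, and $D(S_0)\le p+\eta$.*

*(b) Every $S\not\subseteq S_0$ has $D(S)\ge\beta^{j+2}/2$, and $D(S_0\cup M_1)\le\beta^{j-1}+\eta$.*

*Proof.* We extend $\phi$ to all nodes and define a second potential $\psi$:

| | $L_i$ | $M_i$ | $z_i$ | $v\in V(H)$ |
|---|---|---|---|---|
| $\phi$ | $i$ | $i+1$ | $i+1$ | as above |
| $\psi$ | $i$ | $i-1$ | $i$ | $\min\{\phi(v),\tau-1\}$ |

Note that $\phi(t)\in\{\tau-1,\tau\}$. Checking the five parts of the construction gives two facts.

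- Every arc raises $\phi$ by at most 1. So a path from $L_0$ to $v$ has delay at least $\phi(v)$.
- Every arc raises $\psi$ by at most 1, except the arcs from $z_j$ to $L_{j+2}$, which raise it by 2.

*Step 1: the safe set and the lower bound in (b).* The nodes of $L_0$ are safe because $\phi(r)=\tau+1$. Every other node of $V_I$ has a path of $d\le j+1$ arcs, none of them a clock arc, to a layer $L_i$ with $d<i\le\tau$:

- for a clock node, take $d=0$;
- for a node of $M_2,\dots,M_{\tau-1}$ or of $H-\{x,t\}$, take $d=1$;
- for $t$, go through $M_{\tau-1}$ to $L_{\tau-1}$, with $d=2$;
- for a node of $M_1$ or of the fuse, follow the fuse to $L_{j+2}$.

This path is fast with probability at least $\beta^{j+1}$. From its end, follow fast arcs greedily up to $L_\tau$. This succeeds with probability at least $1-\tau q^w\ge1/2$. The last arc to $r$ is fast with probability $\beta$. The total delay is $d+\tau+1-i\le\tau$. So the node is unsafe, and it infects $r$ in time with probability at least $\beta^{j+2}/2$.

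*Step 2: the auxiliary nodes.* Let the sources include $L_0$, and put $\eta_0=(\tau+1)q^{w^2/8}$. Every $v\notin L_0\cup\{t,r\}$ receives arcs from a whole layer $L_i$ with $i\le\tau-1$. In both IC versions this layer can be chosen wide. For directed IC we take $L_{\tau-1}$, or $L_{\tau-2}$ if $v\in L_{\tau-1}$.

The arcs from $L_i$ to $v$ are independent of the set of punctual nodes of $L_i$. Suppose that at least half of $L_i$ is punctual. If $L_i$ is wide, $v$ escapes with probability at most $q^{w^2/2}$. If $L_i$ is narrow, the model is SI. Then at least $w/2$ nodes each have $\tau-i>w$ steps in which to infect $v$, and the same bound holds. By Lemma 3, $v$ contributes at most $\eta_0$ to the cost.

The same argument has two more consequences. Since $L_{\tau-k-1}$ is wide, $x$ is infected by time $\tau-k$ except with probability $\eta_0$. If the sources include $M_1$, then Lemma 3 applies to the bypass, and $t$ is infected in time except with probability $\eta_0$. Hence
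$$D(L_0)\le p+\eta,\qquad B(L_0\cup M_1)\le\eta.$$

*Step 3: the lower bound in (a).* Consider a path from $L_0$ to $t$ with delay at most $\tau$. Let $v\in V(H)$ be the head of its last arc outside $H$. If $v\ne x$, there are three cases.

- If $v=t$, the tail is in $M_{\tau-1}$, where $\phi=\tau$. The delay then exceeds $\tau$.
- If $v\ne t$ and the tail is in $L_{\tau-1}$, then $v$ is reached no earlier than $\tau$, and $t$ later still.
- Otherwise the tail is in $L_{\phi(v)+1}$, with $\phi(v)=\tau-k+\mathrm{dist}_H(x,v)$. The delay is then at least
$$\phi(v)+2+\mathrm{dist}_H(v,t)\ge\tau-k+2+(k-1)>\tau.$$

All three are impossible, so $v=x$. Since $\phi(x)=\tau-k$, the rest of the path runs from $x$ to $t$ in $H$ with delay at most $k$. Therefore $t$ escapes with probability at least $p$.

*Step 4: the upper bound in (b).* A simple path from $L_0\cup M_1$ to $r$ raises $\psi$ by $\tau+1$, and it leaves $z_j$ at most once. Suppose that its delay is at most $\tau$. Then it has exactly $\tau$ arcs, all fast. One of them goes from $z_j$ to $L_{j+2}$, and every other arc raises $\psi$ by exactly 1.

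For $i\ge2$, the only in-neighbor of $z_i$ with $\psi=i-1$ is $z_{i-1}$. So all $j-1$ forward arcs of the fuse are fast, and $R(L_0\cup M_1)\le\beta^{j-1}$. ∎

For $0<a<1$, put $\chi(a)=\min\{a,1-a\}$ in the undirected IC version and $\chi(a)=\min\{a,2-2a\}$ in the other two. At deadline $\tau=\lceil n^a\rceil$ we have $h=\Theta(n^{\chi(a)})$.

**Lemma 5.** *Fix a rational $a\in(0,1)$ and one of the three versions. From a test of size $N$, one can build in polynomial time $O(N)$ instances of ISI, each with $n$ nodes and deadline $\lceil n^a\rceil$, where $n^{\chi(a)}=O(N)$. Given a $\rho$-approximate solution to each, one can estimate $p$ within a factor $4\rho/\beta^2$. The estimate depends only on which solutions lie inside the safe set.*

*Proof.* Let $J=O(N)$ be the least integer with $\beta^{J-1}\le q^{2N}$. Put $w=\lceil K\sqrt N\rceil$ for a large constant $K$. Let $n$ be the least integer with
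$$n^a\ge w^2,\qquad n^{1-a}\ge14w,$$
where $14w$ is replaced by $14w^2$ for undirected IC. By minimality, $n^{\chi(a)}=O(w^2)=O(N)$.

Put $\tau=\lceil n^a\rceil$ and build $G_1,\dots,G_J$. Each has at most $n$ nodes. Pad it to exactly $n$ nodes with isolated uninfected nodes, which changes no cost.

Both $n$ and $\tau$ are polynomial in $w$. So for large $K$, Eq. (3) holds for all $j\le J$, and $\eta\le\beta^{J-1}\le\min\{p,\beta^{j-1}\}$. For a $\rho$-approximate solution $\hat S_j$ of $G_j$, Lemma 4 gives
$$\hat S_j\subseteq S_0\ \Longrightarrow\ p\le2\rho\beta^{j-1},\qquad\quad\hat S_j\not\subseteq S_0\ \Longrightarrow\ p\ge\frac{\beta^{j+2}}{4\rho}.$$
Let $j^*$ be the first index of the second kind, or $J+1$ if there is none. Then
$$\frac{\beta^{j^*+2}}{4\rho}\le p\le2\rho\beta^{j^*-2}.$$
The boundary cases $j^*=1$ and $j^*=J+1$ use $\beta^{J-1}\le p\le1$. Return $\beta^{j^*}$. ∎

The lemma also applies to a randomized algorithm. Run it an odd number $O(\log N)$ of times on each instance, and take the majority answer to the question "is $\hat S_j\subseteq S_0$?". With high probability most runs on every instance succeed. The majority answer is then the answer of some successful run.

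### 4.2 The IC Model

We use the following fact [1, 3]. For some $\alpha>0$, it is NP-hard to estimate the size of a maximum cut in a cubic graph on $\nu$ vertices within additive error $\alpha\nu$.

**Lemma 6.** *Under IC, for some $\gamma>0$, it is NP-hard to estimate the value of a test of size $N$ within a factor $e^{\gamma N}$.*

*Proof.* Let $\Gamma$ be a cubic graph with $\nu$ vertices and maximum cut size $\mu$. We choose constants $K,K_1,K_2$ below. The graph $H$ is built as follows.

- For every vertex $i$ of $\Gamma$, take sets $A_i,A_i'$ of $3K$ nodes each and a set $X_i$ of $K_1$ nodes. Join $X_i$ to $A_i\cup A_i'$. Put $A=\bigcup_iA_i$ and $A'=\bigcup_iA'_i$.
- Add a perfect matching between $A$ and $A'$ that has $K$ edges between $A_i$ and $A'_l$ for every ordered pair $(i,l)$ of adjacent vertices.
- Take sets $P,Q$ of $K_2\nu$ nodes each. Join $x$ to $A\cup P$, and $P$ to $A$. Join $t$ to $A'\cup Q$, and $Q$ to $A'$.

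Set $k=4$. We have $\mathrm{dist}_H(x,t)=3$ and $N=O(\nu)$. The paths from $x$ to $t$ with at most four arcs have the forms
$$x\,A\,A'\,t,\qquad x\,P\,A\,A'\,t,\qquad x\,A\,A'\,Q\,t,\qquad x\,A_i\,X_i\,A_i'\,t.$$

Call $y\in A$ *active* if $(x,y)$ is fast, and $y'\in A'$ *active* if $(y',t)$ is fast. Let $\mathcal E_1$ be the event that no matching arc from $A$ to $A'$ with an active end is fast. Let $\mathcal E_2$ be the event that no path of the fourth form is entirely fast. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

If $\mathcal E$ holds, then $t$ escapes. If $t$ escapes and $\mathcal E$ fails, then some node of $A$ has no fast two-arc path from $x$ through $P$, or some node of $A'$ has none to $t$ through $Q$. Hence
$$\Pr[\mathcal E]\le p\le\Pr[\mathcal E]+6K\nu(1-\beta^2)^{K_2\nu}.\tag{4}$$

*The contribution of a cut.* For $U\subseteq V(\Gamma)$, let $\mathcal O_U$ be the event that $A_i$ has no active node for $i\in U$, and $A_i'$ has none for $i\notin U$. It has probability $q^{3K\nu}$, and it implies $\mathcal E_2$.

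Given $\mathcal O_U$, the matching arcs satisfy the condition in $\mathcal E_1$ independently. An arc with zero, one or two unconstrained ends does so with probability $1$, $1-\beta^2$ or $1-2\beta^2+\beta^3$, respectively. An uncut edge of $\Gamma$ gives $2K$ arcs of the middle type. A cut edge gives $K$ arcs of each of the other two types. Thus
$$\Pr[\mathcal E_1\cap\mathcal O_U]=\Phi\,\theta^{K\,\mathrm{cut}(U)},\tag{5}$$
where
$$\Phi=\big(q(1-\beta^2)\big)^{3K\nu},\qquad\theta=\frac{1-2\beta^2+\beta^3}{1-2\beta^2+\beta^4}>1.$$
In particular, $\Pr[\mathcal E]\ge\Phi\theta^{K\mu}$.

*The remaining configurations.* Choose $K_1$ with $(1-\beta^2)^{K_1}\le q^{3K}$. For a partition $(U,U',Y)$ of $V(\Gamma)$, let $\mathcal O'$ be the event that $A_i$ has no active node for $i\in U$, and $A_i'$ has none for $i\in U'$. Let $\mathcal Y$ be the event that both $A_i$ and $A'_i$ contain an active node for every $i\in Y$. The $3^\nu$ events $\mathcal O'\cap\mathcal Y$ cover all outcomes.

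On $\mathcal Y$, every $i\in Y$ has $K_1$ disjoint two-arc paths between two active nodes. Their arcs are independent of $\mathcal E_1\cap\mathcal O'\cap\mathcal Y$. Therefore
$$\Pr[\mathcal E\cap\mathcal O'\cap\mathcal Y]\le q^{3K|Y|}\Pr[\mathcal E_1\cap\mathcal O']\le\Pr[\mathcal E_1\cap\mathcal O_{U\cup Y}].$$
The second inequality holds because deactivating the $3K|Y|$ nodes of $\bigcup_{i\in Y}A_i$ preserves $\mathcal E_1\cap\mathcal O'$. By Eq. (5), $\Pr[\mathcal E]\le3^\nu\Phi\theta^{K\mu}$.

Choose $K_2$ so that the error term in Eq. (4) is at most $\Phi$. Then
$$\Phi\theta^{K\mu}\le p\le4^\nu\,\Phi\theta^{K\mu}.$$
An estimate of $p$ within a factor $e^\nu$ determines $\mu$ within $3\nu/(K\ln\theta)$. Taking $K\ge3/(\alpha\ln\theta)$ finishes the proof. ∎

**Theorem 3.** *Fix rationals $\beta,a\in(0,1)$. There is $c>0$ such that, unless P = NP, ISI under IC with deadline $\tau=\lceil n^a\rceil$ has no polynomial-time approximation within*
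$$\exp\big(cn^{\min\{a,\,2-2a\}}\big)\ \text{ on directed graphs},\qquad\exp\big(cn^{\min\{a,\,1-a\}}\big)\ \text{ on undirected graphs}.$$
*The same holds for randomized algorithms unless NP ⊆ BPP.*

*Proof.* By Lemma 5, such an algorithm estimates the value of a test within a factor $(4/\beta^2)e^{O(cN)}$. For small $c$ and large $N$ this is at most $e^{\gamma N}$. Apply Lemma 6. ∎

Theorem 1 matches both bounds up to the constant $c$. The choices $a=2/3$ and $a=1/2$ give the first two rows of Table 1.

### 4.3 The SI Model

Lemma 6 relies on the fact that a failed IC arc stays closed. Under SI we use a different starting problem, which turns out to characterize the complexity of ISI.

**Definition 3 (DAG-Unreliability).** The input is a directed acyclic graph with terminals $s,t$, possibly with parallel arcs. Each arc is either *sure*, and always open, or *random*, and independently open with probability $\beta$. The output is the probability $\pi$ that no open path leads from $s$ to $t$.

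The next lemma is essentially due to Feng and Guo [8]. We include the short argument to cover every fixed $\beta$.

**Lemma 7.** *An FPRAS for DAG-Unreliability gives an FPRAS for #BIS.*

*Proof.* Let $\Gamma$ be a bipartite graph with $\nu$ vertices. Attach a pendant vertex to each vertex. The new graph is bipartite, and its vertex covers have size at least $\nu$. Those of size exactly $\nu$ correspond bijectively to the independent sets of $\Gamma$.

Direct its edges from left to right and make them sure. Add $K$ parallel random arcs from $s$ to each left vertex, and from each right vertex to $t$. Then $t$ is unreachable exactly when the vertices whose $K$ arcs are all closed form a vertex cover. With $y=q^K\le1/2$, the ratio $\pi/(y(1-y))^\nu$ equals the number of independent sets of $\Gamma$ plus $O(4^\nu y)$. For accuracy $\delta$, take $K=O(\nu+\log(1/\delta))$. ∎

**Lemma 8.** *Suppose that, for some fixed $\zeta\in(0,1)$, the value of every SI test can be estimated within a factor $\exp(O(N^{1-\zeta}))$ in randomized polynomial time. Then DAG-Unreliability has an FPRAS.*

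*Proof.* Let the input have $m$ arcs, and let $\delta$ be the required accuracy. Graph search detects the cases $\pi=0$ and $\pi=1$. Otherwise $\pi\ge q^m$. Delete the nodes that lie on no path from $s$ to $t$, and order the rest topologically as $s=v_0,\dots,v_\nu=t$.

Replace each arc $(v_i,v_l)$ by a chain of $3(l-i)-1$ new layers of $K$ nodes. Join consecutive layers, join the first to $v_i$, and join the last to $v_l$. For a random arc, use a single node as the first layer. Set $x=s$ and $k=3\nu$.

The resulting undirected graph is layered, with $v_i$ at height $3i$. So the paths from $x$ to $t$ with delay at most $k$ are exactly the fast upward paths.

Declare a random arc open when the first arc of its chain is fast. Now climb a chain greedily along fast arcs, starting from $v_i$ for a sure arc and from the single node for a random arc. For the last two steps, use the $K$ disjoint two-arc paths to $v_l$. The climb fails with probability at most $k(1-\beta^2)^K$. If no climb fails, $t$ escapes exactly when there is no open path. Hence
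$$|p-\pi|\le mk(1-\beta^2)^K\le\delta\pi/10$$
for a suitable $K=O(m+\log(1/\delta))$.

Let $N_0$ be the size of this test. Glue $\kappa$ copies of it at $x$ and at $t$. The new test has value $p^\kappa$ and size at most $\kappa N_0$. The $\kappa$-th root of its estimate is within a factor $\exp(O(N_0\kappa^{-\zeta}))$ of $p$. A value of $\kappa$ polynomial in $N_0/\delta$ gives the required accuracy. ∎

**Theorem 4.** *Fix rationals $\beta,a\in(0,1)$, put $\chi=\min\{a,2-2a\}$, and fix $0<\epsilon<\chi$. Under SI the following are equivalent.*

1. *ISI has a randomized polynomial-time $\exp(n^{\chi-\epsilon})$-approximation on undirected graphs with deadline $\lceil n^a\rceil$.*
2. *DAG-Unreliability has an FPRAS.*
3. *For every $\delta>0$, ISI has a randomized polynomial-time $(1+\delta)(\Delta+1)$-approximation on all directed graphs and for all deadlines.*

*Each of them implies that #BIS has an FPRAS.*

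*Proof.* *(1) implies (2).* Lemma 5 estimates the value of a test within a factor $\exp(O(N^{1-\epsilon/\chi}))$. Apply Lemma 8.

*(2) implies (3).* If $\tau\ge n$, then $h\le2$, and the algorithm of Theorem 2 runs in polynomial time.

Otherwise, given $S$, build an acyclic graph on $V\times\{0,\dots,\tau\}$ and a new node $s$. Add sure arcs from $s$ to $S\times\{0\}$, and from each $(v,i)$ to $(v,i+1)$. For every $(u,v)\in E$, add random arcs from $(u,i)$ to $(v,i+1)$. The probability that $s$ reaches $(v,\tau)$ is $\Pr[T_S(v)\le\tau]$.

So $B(S)$ is a sum of unreliabilities, and it has an FPRAS by assumption. Likewise $R(S)$ is a sum of two-terminal reliabilities. In acyclic graphs these have an FPRAS for arbitrary arc probabilities [8, Theorem 1]. By the description of reverse reachable samples in Subsection 3.2, $B$ has the form required in Lemma 2, and $R$ is a weighted coverage function, hence monotone and submodular. Lemma 2 now gives (3).

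*(3) implies (1).* We have $2(\Delta+1)\le\exp(n^{\chi-\epsilon})$ for large $n$. The finitely many remaining instances can be solved exactly.

The last assertion is Lemma 7. ∎

The choice $a=2/3$ gives the third row of Table 1.

## 5. Discussion and Conclusion

For a fixed infection probability below 1, returning all safe nodes is an optimal polynomial-time approximation under IC, up to the constant in the exponent, unless P = NP. Under SI, either the exponent $2/3$ is optimal or the ratio drops to $O(\Delta)$.

We have not proved NP-hardness for SI. By Theorem 4, such a proof would show that an FPRAS for acyclic unreliability implies NP ⊆ BPP. The hardness of that problem is left open in [7].

*Small optima.* The proof of Theorem 2 works with any known lower bound $\lambda$ on $OPT$. So ratio $O(\Delta)$ is achievable in polynomial time whenever $OPT\ge n^{-O(1)}$, and our lower bounds do not conflict with the experiments of [14]. They show that a polynomial-time $O(\Delta)$ guarantee needs some restriction of this kind, or an additive error term.

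*Other settings.* The large gaps need both randomness and a deadline. If $\beta=1$, costs are integers and $S_0$ has ratio at most $n$. Without a deadline, an arc leaving $V_I$ forces $D(S)\ge\beta$, so $S_0$ has ratio at most $n/\beta$. The corresponding threshold for the Linear Threshold model remains to be determined.
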